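\documentclass[12pt]{amsart}

\usepackage{geometry,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}

\title[Length and dimension of layerwise barycenters]{Length and dimension of layerwise barycenters of dendritic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Kim, Pass and Schneider showed that layerwise-Wasserstein barycenters of
finitely many regular skeletal roots lie on one dimensional skeletons. We
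study how large these must be, for roots made of strands of constant mass
and bounded slope. We construct $m$ smooth roots in $\R^3$ with $N$ strands
each, for which any connected compact set carrying a barycenter has length
at least $(1-\epsilon)N^m$; this matches the trivial upper bound. If the
strands have total curvature at most $M$, then in fixed dimension a
skeleton of length $\sqrt M$ times a polynomial in $mN$ carries any fixed
fraction (less than one) of the mass, and the exponent of $M$ is optimal.
For countably many roots with a bounded number of strands and rapidly
decaying weights, barycenters have Hausdorff dimension at most $2$ in every
ambient dimension, and this value is attained in $\R^3$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the extent to which an average of root systems is
itself a root system. Kim, Pass and Schneider \cite{KPS} model a root as a
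probability measure on $\R^d\times\R_{\ge0}$, the last coordinate being
depth, and average several roots by taking Wasserstein barycenters one
horizontal layer at a time. Two of their results indicate that the outcome
is a good representative of the samples. Under mild regularity assumptions,
a layerwise barycenter of finitely many skeletal root measures lies on a
one dimensional skeleton \cite[Theorem 3.6]{KPS}. Moreover, a barycenter
can be selected whose total root length is at most a constant times the sum
of the lengths of the samples \cite[Proposition 3.14]{KPS}.

These results refer to different sets. The total root length counts only
the pieces of limbs which carry mass, and, as noted in \cite{KPS}, the
pieces need not be connected. The skeleton which holds them together is the
\emph{ghost}, obtained by averaging one limb from each sample in all
possible ways. For $m$ samples with $N$ limbs each, the total root length
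is $O(mN)$, while the ghost has up to $N^m$ curves. An actual root is
connected, so one would like to replace the ghost by a skeleton of moderate
length. One would also like the one dimensional structure to survive as the
number of samples grows, at least when the later samples have little
weight.

We show that neither improvement is possible in $\R^3$, and find what is
true instead. We work with \emph{pipe roots}, which are bundles of
non-crossing strands of slope at most one, each carrying a constant mass
per unit depth (Definition~\ref{def:pipe}). Our first example consists of
$m$ smooth, almost vertical pipe roots with $N$ strands, for which a
connected compact set carrying a fraction $\theta$ of a barycenter has
length at least $(\theta-\epsilon)N^m$; see Theorem~\ref{thm:ghost}. Thus
the ghost can be essentially the shortest skeleton. This remains so if the
samples are first optimally rotated about the vertical axis.

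The quantity responsible for this behaviour is curvature. If the strands
have total curvature at most $M\geq 1$, then all but a fraction $\eta$ of
the mass of any barycenter lies on a skeleton of length $\sqrt{M/\eta}$
times a polynomial in $mN$, whose degree depends only on $d$. For $m$ roots
with two strands in $\R^3$, the worst case length needed to carry half of
the mass is $\min\{2^m,\sqrt M\}$, up to factors polynomial in $m$; see
Theorem~\ref{thm:curvature}.

We then consider countably many pipe roots, with a bounded number of
strands and weights decaying faster than any power. Their barycenters need
not be one dimensional. However, they have Hausdorff dimension at most $2$,
however large $d$ is. For strands bounded in $C^{1,\beta-1}$, with
$1<\beta\le2$, the bound improves to $2/\beta$. All of these values are
attained in $\R^3$; see Theorem~\ref{thm:dimension}.

The closest earlier results, apart from those of \cite{KPS}, concern a
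single layer. Anderes, Borgwardt and Miller \cite{ABM} found barycenters of
discrete measures with at most $m(N-1)+1$ atoms, which is the source of the
root length bound. Altschuler and Boix-Adser\`a \cite{AB} observed that,
once dual potentials are given, only polynomially many of the $N^m$
combinations of atoms need to be examined. We use their counting argument
in Lemma~\ref{lem:cells}. Neither result relates the atoms of neighbouring
layers, and the obstacle to doing so is instability. Carlier, Delalande and
M\'erigot \cite{CDM} prove H\"older stability of barycenters when some of
the samples have suitably regular densities. They also point out that the
barycenter of two nearly orthogonal two-point measures jumps under an
arbitrarily small tilt \cite[Figure 1]{CDM}. This switch is the building
block of our examples, where the task is to operate many switches
independently, at many scales. Existence, duality and uniqueness for
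fiberwise barycenters are treated in greater generality by Kitagawa and
Takatsu \cite{KT}. We know of no earlier lower bounds of the type proved
here.

Section~\ref{sec:pipe} introduces pipe roots and contains two lemmas on a
single layer. Section~\ref{sec:length} treats the length of skeletons, and
Section~\ref{sec:dimension} the dimension of barycenters.

\section{Pipe roots and their barycenters}\label{sec:pipe}

Points of $\R^d\times[0,1]$ are written $(x,y)$, where $y$ is the depth.
Following \cite[Definition 3.1]{KPS}, a \emph{weak skeletal root} is the
union of a finite list of graphs of Lipschitz maps from closed intervals of
depths to $\R^d$, called limbs. The first limb starts at depth $0$, and
every other limb starts at an interior point of an earlier one. The root is
\emph{strong} if limbs do not otherwise cross. In particular, a weak
skeletal root is a \emph{continuum}, that is, a compact connected set.

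\begin{definition}[pipe root]\label{def:pipe}
Let $N\ge2$. Let $g_1,\dots,g_N:[0,1]\to\R^d$ be $1$-Lipschitz maps with
$g_i(0)=0$, such that each set $\{g_i=g_k\}$ is an interval $[0,y_{ik}]$
with $y_{ik}>0$. The \emph{pipe root} with \emph{strands} $g_i$ and masses
$p_i>0$, $\sum_ip_i=1$, is the probability measure
$$
\int_0^1\sum_{i=1}^Np_i\,\delta_{(g_i(y),y)}\,dy .
$$
A pipe root with two strands is called a \emph{fork}.
\end{definition}

The name comes from the pipe model of plant form \cite{Pipe}. Strands may
be repeated, so $N$ is only an upper bound on their number. A pipe root is
a strong skeletal root measure in the sense of \cite{KPS}, its layers are
weak-$*$ continuous in $y$, and its vertical rescaling is the identity. It
therefore satisfies the hypotheses of \cite[Theorem 3.6]{KPS} and, if the
strands are $C^1$, those of \cite[Proposition 3.14]{KPS}.

Consider a finite or countable family of pipe roots $\mu_\alpha$, with
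strands $g^\alpha_i$, masses $p^\alpha_i$ and weights $\lambda_\alpha>0$ of
sum one. By \cite[Proposition 2.5]{KPS}, its \emph{layerwise barycenters}
are the measures $d\mu=d\mu_y(x)\,dy$ on $\R^d\times[0,1]$ such that, for
almost every $y$, the layer $\mu_y$ minimizes
$$
\nu\mapsto\sum_\alpha\lambda_\alpha W_2^2\big(\nu,(\mu_\alpha)_y\big).
$$

We use the multi-marginal description of these minimizers \cite{AC}. Let
$\Pi$ be the set of probability measures on sequences of indices
$\bi=(i_\alpha)$ whose marginals are the $p^\alpha$. For $\gamma\in\Pi$,
set
$$
G_\bi=\sum_\alpha\lambda_\alpha g^\alpha_{i_\alpha},\qquad
Q_\gamma(y)=\int|G_\bi(y)|^2\,d\gamma(\bi),\qquad
V(y)=\max_{\gamma\in\Pi}Q_\gamma(y).
$$
For $\bar\xi=\sum\lambda_\alpha\xi_\alpha$ we have the identity
$\sum\lambda_\alpha|x-\xi_\alpha|^2
=|x-\bar\xi|^2+\sum\lambda_\alpha|\xi_\alpha|^2-|\bar\xi|^2$. Together with
the gluing of transport plans, it shows that the minimizers at depth $y$
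are the laws of $G_\bi(y)$ under the maximizers $\gamma$, and that the
minimum is $\sum\lambda_\alpha\int|x|^2d(\mu_\alpha)_y-V(y)$. Given a
layerwise barycenter $\mu$, measurable selection
\cite[Theorem 18.1]{Kechris} then provides maximizers $\gamma_y$ such that
$\mu$ is the law of $(G_\bi(y),y)$ under $d\gamma_y(\bi)\,dy$. The loss
incurred by using $\gamma_y$ at another depth $t$ is
$$
\Delta(y,t)=V(t)-Q_{\gamma_y}(t).
$$
As $|G_\bi|\le1$ and $|G_\bi'|\le1$, the functions $Q_\gamma$ and $V$ are
$2$-Lipschitz. Hence
\begin{equation}\label{eqn:lip}
0\le\Delta(y,t)\le4|y-t|.
\end{equation}

Our upper bounds rest on the following lemma. An almost optimal plan can be
far from every optimal one, but it must concentrate near a short list of
points.

\begin{lemma}\label{lem:cells}
Consider $m<\infty$ pipe roots with $N$ strands and positive weights, not
necessarily of sum one, and fix a depth $t$. There are a function
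$e(\bi)\ge0$, and a map $\bi\mapsto\bi^*$ taking at most $(mN^2)^d$ values,
such that $\int e\,d\gamma=V(t)-Q_\gamma(t)$ for all $\gamma\in\Pi$, and
\begin{equation}\label{eqn:cells}
\Big|\sum_{\alpha\in A}\lambda_\alpha
\big(g^\alpha_{i^*_\alpha}(t)-g^\alpha_{i_\alpha}(t)\big)\Big|^2\le e(\bi)
\qquad\text{for all $\bi$ and all $A\subseteq\{1,\dots,m\}$.}
\end{equation}
\end{lemma}

\begin{proof}
We suppress $t$. By linear programming duality, there are numbers
$\psi^\alpha_i$ such that
$$
e(\bi):=2\sum_\alpha\lambda_\alpha\psi^\alpha_{i_\alpha}-|G_\bi|^2\ge0
\quad\text{for all }\bi,\qquad
2\sum_{\alpha,i}\lambda_\alpha p^\alpha_i\psi^\alpha_i=V.
$$
This gives the formula for $\int e\,d\gamma$.

Consider the affine functions
$f^\alpha_i(x)=x\cdot g^\alpha_i-\psi^\alpha_i$. The equations
$f^\alpha_i=f^\alpha_k$ with $g^\alpha_i\ne g^\alpha_k$ define at most
$m\binom N2$ hyperplanes. These cut $\R^d$ into at most
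$(1+m\binom N2)^d\le(mN^2)^d$ open cells. To each cell, attach a sequence
whose $\alpha$th entry maximizes $i\mapsto f^\alpha_i(x)$ for all $x$ in
the closure of the cell. Let $\bi^*$ be the sequence attached to a cell
whose closure contains $G_\bi$.

Let $\bk$ agree with $\bi^*$ on $A$ and with $\bi$ elsewhere. Expanding
$|G_\bk|^2$ around $G_\bi$ gives
$$
0\le e(\bk)=e(\bi)-2\sum_{\alpha\in A}\lambda_\alpha
\big[f^\alpha_{i^*_\alpha}(G_\bi)-f^\alpha_{i_\alpha}(G_\bi)\big]
-|G_\bk-G_\bi|^2 .
$$
The brackets are nonnegative, and \eqref{eqn:cells} follows.
\end{proof}

For the examples, we need a criterion which identifies the barycenter of a
layer.

\begin{lemma}\label{lem:steer}
Let $\nu_\alpha=\frac1q\sum_{k=1}^q\delta_{x^\alpha_k}$,
$\alpha=1,2,\dots$, be finitely or countably many measures on a bounded
subset of $\R^d$, with weights $\lambda_\alpha$. Assume that the points
$x^1_k$ are distinct, and put
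$$
X_k=\sum_\alpha\lambda_\alpha x^\alpha_k,\qquad
T_\alpha=\sum_{\alpha'\ge\alpha}\lambda_{\alpha'}\diam(\spt\nu_{\alpha'}).
$$
Suppose that for each $\alpha\ge2$ there is a function $\psi_\alpha$ on
$\spt\nu_\alpha$ with
\begin{equation}\label{eqn:steer}
X_k\cdot(x^\alpha_k-x)-\psi_\alpha(x^\alpha_k)+\psi_\alpha(x)
>T_\alpha|x^\alpha_k-x|
\end{equation}
for all $k$ and all $x\in\spt\nu_\alpha\setminus\{x^\alpha_k\}$. Then
$\frac1q\sum_k\delta_{X_k}$ is the only Wasserstein barycenter of the
$\nu_\alpha$.
\end{lemma}

\begin{proof}
Let $(\xi_\alpha)$ be any coupling of the $\nu_\alpha$. Define a uniformly
distributed index $K$ by $\xi_1=x^1_K$, and let
$\zeta_\alpha=\xi_\alpha-x^\alpha_K$. Since
$\frac12|\sum\lambda_\alpha\zeta_\alpha|^2
\le\sum\lambda_\alpha|\zeta_\alpha|T_\alpha$, we have
$$
\frac12\E\Big|\sum_\alpha\lambda_\alpha\xi_\alpha\Big|^2-\frac12\E|X_K|^2
\le\sum_{\alpha\ge2}\lambda_\alpha
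\E\big[X_K\cdot\zeta_\alpha+T_\alpha|\zeta_\alpha|\big].
$$
By \eqref{eqn:steer}, the $\alpha$th expectation on the right is at most
$\E[\psi_\alpha(\xi_\alpha)-\psi_\alpha(x^\alpha_K)]=0$, with equality only
if $\zeta_\alpha=0$ almost surely. So $(x^\alpha_K)_\alpha$ is the only
optimal coupling.
\end{proof}

\section{Skeleton length}\label{sec:length}

\begin{definition}[skeleton length]
For $0\le\eta<1$, let $L_\eta(\mu)$ be the infimum of $\Hone(\Gamma)$ over
all weak skeletal roots $\Gamma$ with $\mu(\Gamma)\ge1-\eta$.
\end{definition}

The ghost of $m$ pipe roots with $N$ strands is the union of the graphs of
the $N^m$ curves $G_\bi$; see \cite[Definition 3.8]{KPS}. These curves
agree near $y=0$, so any union of them is a weak skeletal root. Keeping the
heaviest ones, we find that if all strands have slope at most $\epsilon$,
then every layerwise barycenter satisfies
\begin{equation}\label{eqn:trivial}
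L_\eta(\mu)\le\sqrt{1+\epsilon^2}\,\big\lceil(1-\eta)N^m\big\rceil .
\end{equation}

\begin{remark}
For planar roots, \eqref{eqn:trivial} is very wasteful. When $d=1$ the
strands of each root are ordered, and the barycenter is given by the
monotone plan. This plan does not depend on $y$ and charges at most
$m(N-1)+1$ sequences $\bi$. Therefore $L_0(\mu)\le\sqrt2\,(m(N-1)+1)$.
\end{remark}

In the constructions below, $\chi=\chi_\eta:[0,1]\to[0,1]$ is a smooth
function which vanishes exactly on $[0,\eta/2]$ and equals $1$ on
$[\eta,1]$. To \emph{mollify at scale} $\tau$ means to convolve with a
fixed smooth probability density, rescaled to have support in
$[-\tau,\tau]$.

\subsection{Barycenters which require the whole ghost}
We show that \eqref{eqn:trivial} is sharp in $\R^3$. The example also
covers the \emph{horizontally symmetrized} barycenters of
\cite[Remark 2.8]{KPS}. These are the layerwise barycenters of the rotated
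roots $(R_\alpha)_\#\mu_\alpha$, where the $R_\alpha\in SO(d)$ are chosen
to minimize the barycenter cost.

\begin{theorem}\label{thm:ghost}
Let $d=2$, $m,N\ge2$ and $0<\epsilon<1$, and fix weights
$\lambda_1,\dots,\lambda_m$. There are $m$ pipe roots, each having $N$
smooth strands of mass $1/N$ and slope at most $\epsilon$, such that every
layerwise barycenter $\mu$ satisfies
$$
\Hone(\Gamma)\ge\big(\mu(\Gamma)-\epsilon\big)N^m
\qquad\text{for every continuum }\Gamma\subset\R^3 .
$$
The same holds for every horizontally symmetrized layerwise barycenter.
\end{theorem}

We will turn each curve of the ghost into a dashed line, whose gaps are
much shorter than the distance to the other curves. The next lemma says
that a connected set gains almost nothing from such gaps.

\begin{lemma}\label{lem:dashes}
Let $\theta,\ell,r>0$. Let $\rho$ be a finite measure on $\R^3$ with
$\rho(U)\le\theta(\diam U+\ell)$ for all Borel sets $U$ of diameter less
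than $r$. Then every continuum $\Gamma$ satisfies
$$
\rho(\Gamma)\le\theta\big[(1+3\ell/r)\,\Hone(\Gamma)+\ell\,\big].
$$
\end{lemma}

\begin{proof}
We may assume that $\Hone(\Gamma)<\infty$, in which case $\Gamma$ is
arcwise connected \cite[Lemma 3.12]{Falconer}. Joining the points of a
finite $\delta$-net of $\Gamma$ one at a time, we obtain a finite tree in
$\Gamma$ which contains the net. Fix a base point in this tree.

If the tree has length at least $r/3$, consider the points whose
descendants have total length at least $r/3$. Let $z$ be one which is
farthest from the base point along the tree. Each branch issuing from $z$
has length at most $r/3$, so some union of these branches has length in
$[r/3,2r/3]$. Remove it, keeping $z$, and repeat. This cuts the tree into
at most $1+3\Hone(\Gamma)/r$ connected pieces of length at most $2r/3$,
whose lengths add up to at most $\Hone(\Gamma)$. Their
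$\delta$-neighbourhoods cover $\Gamma$. Apply the hypothesis to each of
them and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ghost}]
Let $\eta=\epsilon/2$, and fix $a>0$ with $aN\sup|\chi'|\le\epsilon/2$. We
use a small parameter $w>0$; implied constants may depend on $m$, $N$,
$\epsilon$, $a$ and the weights. Let $c_k=k-(N+1)/2$ for $1\le k\le N$, and
read the indices of strands and of $c$ modulo $N$.

Divide $\R$ into consecutive intervals of length $w^{5/4}$. Let
$(\pi_2,\dots,\pi_m)(y)$ be constant on each interval, and run cyclically
through $\{1,\dots,N\}^{m-1}$ with period $\ell=N^{m-1}w^{5/4}$. Put
$$
f^1_i=(ac_i,0),\qquad
f^\alpha_i(y)=\frac1{\lambda_\alpha}
\big(w^{7/4}c_{i-\pi_\alpha(y)},\ wN^{\alpha-2}c_i\big)\quad(\alpha\ge2).
$$
Let $\tilde f^\alpha_i$ be the mollification of $f^\alpha_i$ at scale
$w^{3/2}$, and define the strands by
$$
g^\alpha_i=\chi\cdot\big((a,0)+\tilde f^\alpha_i\big).
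$$
Their slopes are at most $\epsilon/2+O(w^{1/4})$, and the strands of each
root are distinct wherever $\chi>0$. Let $S$ be the set of $y\in[\eta,1]$
at distance at least $w^{3/2}$ from the endpoints of the intervals. Then
$|S|\ge1-\eta-O(w^{1/4})$, and $\tilde f^\alpha_i=f^\alpha_i$ on $S$.

Fix $y\in S$. Translating the samples only translates their barycenter, so
we may ignore the vector $(a,0)$. Apply Lemma~\ref{lem:steer} to
$x^1_k=f^1_k$ and $x^\alpha_k=f^\alpha_{k+\pi_\alpha}(y)$. With
$a'=\lambda_1a+(m-1)w^{7/4}$, we have
\begin{equation}\label{eqn:grid}
X_k=\Big(a'c_k,\ w\sum_{\alpha\ge2}N^{\alpha-2}c_{k+\pi_\alpha}\Big).
\end{equation}
Choose $\psi_\alpha(x^\alpha_k)=a'w^{7/4}c_k^2/(2\lambda_\alpha)$. For
$x=x^\alpha_i$ with $i\ne k$, the left side of \eqref{eqn:steer} is
\begin{equation}\label{eqn:margin}
\frac{a'w^{7/4}}{2\lambda_\alpha}(c_k-c_i)^2+O(w^2),
\end{equation}
and the right side is $O(w^2)$. For small $w$ the layer of $\mu$ is thus,
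up to the translation, $\frac1N\sum_k\delta_{X_k}$.

As $(k,\pi_2,\dots,\pi_m)$ varies, \eqref{eqn:grid} gives $N^m$ points at
mutual distance at least $w$. Each is occupied, with mass $1/N$, only
within an $\ell$-periodic set of depths of density $N^{1-m}$. So
Lemma~\ref{lem:dashes} applies to the restriction of $\mu$ to
$\R^2\times S$, with $\theta=N^{-m}$ and $r=w/2$. Since
$\ell/r=O(w^{1/4})$, it yields
$$
\mu(\Gamma)\le\eta+O(w^{1/4})+\big(1+O(w^{1/4})\big)N^{-m}\Hone(\Gamma).
$$
Only continua with $\Hone(\Gamma)\le N^m$ need to be considered, so the
first assertion follows for small $w$.

Now let the $R_\alpha$ be optimal rotations. The conclusion is invariant
under rotation, so we may take $R_1=\mathrm{Id}$. Set
$\vartheta=\max_\alpha\|R_\alpha-\mathrm{Id}\|$. Optimal rotations maximize
$\int_0^1V(y)\,dy$, computed for the rotated roots. Because
$\sum_i\tilde f^\alpha_i=0$, this function $V$ is the sum of
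$\chi^2|\sum\lambda_\alpha R_\alpha(a,0)|^2$ and the corresponding maximum
for the centered atoms $\chi R_\alpha\tilde f^\alpha_i$. Compared with the
unrotated roots, the first term decreases by
$$
\chi^2a^2\sum_{\alpha<\alpha'}\lambda_\alpha\lambda_{\alpha'}
\|R_\alpha-R_{\alpha'}\|^2
\ge\chi^2a^2\vartheta^2\min_\alpha\lambda_\alpha^2 .
$$
The second changes by $O(w\vartheta)$, as $\tilde f^\alpha_i=O(w)$ for
$\alpha\ge2$. Hence $\vartheta=O(w)$, and the rotations move the points
$x^\alpha_k$ and $X_k$ by $O(w^2)$. The estimate \eqref{eqn:margin} remains
valid, the $N^m$ points stay $w/2$ apart, and the translation is still
independent of $y\in S$. The same argument therefore applies.
\end{proof}

\subsection{The role of curvature}
The strands above are nearly vertical, but they oscillate rapidly. We call
the total variation of $g'$ on $(0,1)$ the \emph{total curvature} of the
strand $g$. As $|g'|\le1$, it is comparable to the total curvature of the
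graph. Corners, and hence branching at an angle, are allowed.

\begin{theorem}\label{thm:curvature}
Let $M\ge1$ and $m\geq 2$.
\begin{enumerate}
\item[(i)] For any $d$, any weights and $0<\eta<1$, every layerwise
barycenter $\mu$ of $m$ pipe roots with $N$ strands of total curvature at
most $M$ satisfies
$$
L_\eta(\mu)\le28\,m\,(mN^2)^{d+3/2}\sqrt{M/\eta}.
$$
\item[(ii)] For $d=2$ there are $m$ forks, with smooth strands of mass
$1/2$ and $|g''|\le M$, such that for every layerwise barycenter $\mu$ with
equal weights, and every continuum $\Gamma$ with $\mu(\Gamma)\ge1/2$,
$$
\Hone(\Gamma)\ge c\min\big\{2^m,\ m^{-5}\sqrt M\big\}.
$$
Here $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Together with \eqref{eqn:trivial}, the theorem shows that the supremum of
$L_{1/2}$ for $m$ forks in $\R^3$ is $\min\{2^m,\sqrt M\}$, up to factors
polynomial in $m$. We have not optimized these factors, and we do not know
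whether a bound polynomial in $m$, $N$ and $M$ holds for $\eta=0$.
\end{remark}

For part (i) we build the skeleton scale by scale, in the spirit of
\cite{Jones}. New limbs are needed only at scales comparable to the
distance between two strands, and at each depth there are few such scales.

\begin{proof}[Proof of Theorem~\ref{thm:curvature}\,(i)]
Put $P=mN^2$ and $B=7\sqrt{MP/\eta}\ge14$.

\emph{Step 1: the loss is of second order.} As distributions,
$(|G_\bi|^2)''\ge-2|G_\bi''|$. So for all $\gamma\in\Pi$,
$$
Q_\gamma''\ge-\kappa_0,\qquad
\kappa_0:=2\sum_{\alpha,i}\lambda_\alpha p^\alpha_i|(g^\alpha_i)''| .
$$
The measure $\kappa_0$ has mass at most $2M$, so $\kappa_0=\phi''$ for an
$M$-Lipschitz function $\phi$. Each $Q_\gamma+\phi$ is convex. Hence
$V+\phi$ is convex, and $\kappa=(V+\phi)''$ has mass at most $2(M+2)\le6M$
on $(0,1)$. A supporting line of $Q_{\gamma_y}+\phi$ at $y$ also supports
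$V+\phi$ there. Thus $\Delta(y,t)$ is at most the height of $V+\phi$ above
this line at $t$, and for every open interval $I\subseteq(0,1)$,
\begin{equation}\label{eqn:second}
\Delta(y,t)\le|I|\,\kappa(I)\qquad(y,t\in I).
\end{equation}

\emph{Step 2: critical intervals.} Call the $m\binom N2$ functions
$D=\lambda_\alpha|g^\alpha_i-g^\alpha_k|$, $i<k$, \emph{gaps}. They are
$2$-Lipschitz. An open dyadic interval $I\subseteq(0,1)$ is \emph{critical}
if $I=(0,1)$, or if
$$
B|I|<D(y)\le2B|I|\quad\text{for some gap $D$ and some $y\in I$.}
$$
In the second case $(B-2)|I|<D<(2B+2)|I|$ throughout $I$. Since
$2B+2<4(B-2)$, each gap accounts for at most two critical intervals through
a given point. So every point lies in at most $1+2m\binom N2\le P$ critical
intervals, and, summing over critical $I$,
\begin{equation}\label{eqn:packing}
\sum_I|I|\le P,\qquad\sum_I\kappa(I)\le6MP .
\end{equation}

\emph{Step 3: good pairs.} Apply Lemma~\ref{lem:cells} at the midpoint of
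each critical $I$, and denote the resulting function and map by $e_I$ and
$\bi\mapsto\bi^I$. Call $(y,\bi)$ \emph{good} if $y$ is not a dyadic
rational and $e_I(\bi)\le B^2|I|^2/4$ for all critical $I\ni y$. By
Markov's inequality, \eqref{eqn:second} and \eqref{eqn:packing}, the other
pairs have $d\gamma_y\,dy$-measure at most
$$
\sum_I\frac{4}{B^2|I|^2}\,|I|^2\kappa(I)\le\frac{24MP}{B^2}<\frac\eta2 .
$$

Let $(y,\bi)$ be good, and let $(0,1)=I_0\supset\dots\supset I_n$ be the
critical intervals containing $y$. By \eqref{eqn:cells} with $A=\{\alpha\}$,
$$
d_{\alpha,j}:=\lambda_\alpha
\big|g^\alpha_{i_\alpha}(y)-g^\alpha_{i^{I_j}_\alpha}(y)\big|
\le\tfrac12B|I_j|+|I_j|\le B|I_j| .
$$
If $d_{\alpha,j}>0$, it is the value of a gap at $y$. The dyadic interval
$I'\ni y$ with $B|I'|<d_{\alpha,j}\le2B|I'|$ is then critical and shorter
than $I_j$. It follows that $d_{\alpha,n}=0$, and that
$d_{\alpha,j}\le2B|I_{j+1}|$ for $j<n$. Summing over $\alpha$, we obtain
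\begin{equation}\label{eqn:chain}
G_{\bi^{I_n}}(y)=G_\bi(y),\qquad
\big|G_{\bi^{I_j}}(y)-G_{\bi^{I_{j+1}}}(y)\big|\le3mB|I_{j+1}|\quad(j<n).
\end{equation}

\emph{Step 4: the skeleton.} Call $(I,\bk)$ an \emph{arc} if it equals
$(I_j,\bi^{I_j})$ for some good pair and some $j$. There are at most $P^d$
arcs for each critical $I$. If $I\ne(0,1)$, fix one such good pair, and
call $(I',\bk')=(I_{j-1},\bi^{I_{j-1}})$ the parent of the arc.

We assign a limb to each arc. Write $I=(y_-,y_+)$. If $y_-\le2|I|$, the
limb is the graph of $G_\bk$ over $[0,y_+]$. Otherwise it is the graph of
$G_\bk$ over $[y_--|I|,y_+]$, preceded by a straight segment from the point
of the graph of $G_{\bk'}$ at depth $y_--2|I|$. As $|I'|\ge2|I|$, this is
an interior point of the parent's limb. By \eqref{eqn:chain},
$|G_\bk-G_{\bk'}|\le(3mB+6)|I|$ at that depth. In both cases, the length of
the limb is at most $(3mB+6+3\sqrt2)|I|\le4mB|I|$.

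Let $\Gamma_J$ be the union of the finitely many limbs with
$|I|\ge2^{-J}$, listed by decreasing $|I|$. Those which start at depth $0$
coincide near $0$, so we may regard them as leaving the first one at a
small positive depth. Hence $\Gamma_J$ is a weak skeletal root. By
\eqref{eqn:packing} its length is at most $4mBP^{d+1}$, which is the stated
bound. By \eqref{eqn:chain} it contains $(G_\bi(y),y)$ for every good pair
with $|I_n|\ge2^{-J}$. So $\mu(\Gamma_J)\ge1-\eta$ for large $J$.
\end{proof}

\subsection{Cascades of forks}
The lower bounds in Theorem~\ref{thm:curvature} and in the next section
come from a single construction. One large root has two or three strands,
so its layers are the vertices of a segment or a triangle. We add forks of
decreasing sizes $s_j$, each almost perpendicular to a side of the figure
produced by the larger roots. A tilt by an angle of order $s_j$ decides to
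which end of that side the fork attaches. In this way a motion of size
$s_j^2$ in a sample causes a jump of size $s_j$ in the barycenter.

For $1\le\beta\le2$ and $f\in C^1([0,1];\R^2)$, write
$$
\|f\|_\beta=\sup|f|+\sup|f'|
+\sup_{y\ne t}\frac{|f'(y)-f'(t)|}{|y-t|^{\beta-1}} .
$$
Let $q\in\{2,3\}$ and $b=2^{q-1}$. Let $v_1,\dots,v_q\in\R^2$ be the $q$th
roots of unity. A \emph{side} $\sigma$ is a two element subset of
$\{1,\dots,q\}$. Fix $0<\eta<1/2$, an integer $n\ge1$, and a finite or
infinite sequence $s_1,s_2,\ldots>0$ such that
\begin{equation}\label{eqn:scales}
s_1\le c_0,\qquad j2^js_j\text{ is nonincreasing}.
\end{equation}
Here $c_0$ is a sufficiently small absolute constant; below, $C$ denotes
absolute constants. Set $s_0=s_1$ and $\tau_j=\eta\,b^{-j}/(4nj^2)$.

\begin{proposition}\label{prop:cascade}
There are a closed set $S\subseteq[\eta,1]$ with $|S|\ge1-2\eta$, and
smooth, nowhere vanishing maps $\tilde u_{j,\sigma}:[0,1]\to\R^2$ with
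\begin{equation}\label{eqn:norm}
\|\tilde u_{j,\sigma}\|_\beta
\le C\Big(1+\sum_{i=1}^js_{i-1}\tau_i^{-\beta}\Big)\qquad(1\le\beta\le2),
\end{equation}
which have the following property. Enumerate the pairs $(j,\sigma)$, in
order of $j$, by $\alpha=2,3,\dots$. Given weights $\lambda_\alpha$ and
$a>0$, let $\mu_1$ have strands $a\chi v_k$ of mass $1/q$. For
$\alpha\geq 2$, let $\mu_\alpha$ be the fork with strands
$$
0\quad\text{and}\quad
\frac{a\lambda_1}{\lambda_\alpha}\,s_j\,\chi\,\tilde u_{j,\sigma},
$$
of masses $1-1/q$ and $1/q$. If all strands are $1$-Lipschitz, then the
restriction $\rho$ of any layerwise barycenter to $\R^2\times S$ satisfies,
for every $j\geq1$ and every Borel set $U$,
\begin{equation}\label{eqn:spread}
\rho(U)\le\frac{\diam U+1/n}{q\,b^{j}}\qquad\text{if}\quad
\diam U<r_j:=\frac{a\lambda_1s_j}{4(j+1)} .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} A \emph{rule} selects one element of each
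side. We identify the $b$ digits in base $b$ with rules, in such a way that
\begin{equation}\label{eqn:code}
\text{for each $k$, any two distinct digits differ on a side containing $k$.}
\end{equation}
For $q=2$, take both rules. For $q=3$, take the four rules which differ
from a fixed one on an even number of sides. Any two of these differ on two
sides, and one of those contains $k$.

For $y\in\R$, let $k_{j,\sigma}(y)\in\sigma$ be selected by the $j$th digit
of the fractional part of $ny$. Starting from $Y^0_k=v_k$, we define points
$Y^j_k=Y^j_k(y)$ recursively. If $q=3$, let $\vec n_{j,\sigma}$ be the
outer unit normal to the side $\sigma$ of the triangle $Y^{j-1}$. If $q=2$,
let it be the direction of $Y^{j-1}_1-Y^{j-1}_2$ rotated by $\pi/2$. Let
$\vec t_{j,\sigma}$ be the unit vector along this side which points towards
the selected endpoint. Set
$$
u_{j,\sigma}=\vec n_{j,\sigma}+100s_j\vec t_{j,\sigma},\qquad
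Y^j_k=Y^{j-1}_k+s_j\sum_{\sigma:\,k_{j,\sigma}=k}u_{j,\sigma}.
$$
By \eqref{eqn:scales}, we have $|u_{j,\sigma}|\le2$ and
\begin{equation}\label{eqn:tail}
\sum_{i>j}s_i\le\frac j{j+1}s_j,\qquad
|Y^i_k-Y^{j-1}_k|\le8s_j\quad(i\ge j\geq1).
\end{equation}
In particular $|Y^j_k-v_k|\le8c_0$, so all sides, and for $q=3$ all
heights, are at least $1$. The recursion is therefore well defined, and
\begin{equation}\label{eqn:normal}
|u_{i,\sigma}-\vec n_{j,\sigma}|\le Cs_j\qquad(i\ge j\geq1).
\end{equation}
Let $Y_k$ be the final, or limiting, value of $Y^j_k$.

Put $u_{0,\sigma}=\vec n_{1,\sigma}$, a constant unit vector. The increment
$u_{i,\sigma}-u_{i-1,\sigma}$ is constant between consecutive points of
$n^{-1}b^{-i}\mathbb Z$, and is bounded by $Cs_{i-1}$ by
\eqref{eqn:normal}. Mollify it at scale $\tau_i$. Let $\tilde u_{j,\sigma}$
be $u_{0,\sigma}$ plus the first $j$ mollified increments. Then
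\eqref{eqn:norm} holds, and
$|\tilde u_{j,\sigma}-u_{0,\sigma}|\le Cc_0<1$. Moreover,
$\tilde u_{j,\sigma}=u_{j,\sigma}$ on
$$
S=\{y\in[\eta,1]:\ \dist(y,n^{-1}b^{-i}\mathbb Z)\ge\tau_i
\text{ for all }i\},
$$
and $1-|S|\le\eta+\sum_i2nb^i\tau_i\le2\eta$.

\emph{Step 2: the layers of the barycenter.} Fix $y\in S$. We apply
Lemma~\ref{lem:steer} with $x^1_k=av_k$. For $\alpha$ corresponding to
$(j,\sigma)$, write $k_0=k_{j,\sigma}$ and
$z=a\lambda_1s_ju_{j,\sigma}/\lambda_\alpha$. Take $x^\alpha_{k_0}=z$, and
$x^\alpha_k=0$ for $k\ne k_0$. Then $X_k=a\lambda_1Y_k$ and
$T_\alpha\le12a\lambda_1s_j$. Condition \eqref{eqn:steer} reads
$$
X_k\cdot z+T_\alpha|z|<\psi_\alpha(z)-\psi_\alpha(0)
<X_{k_0}\cdot z-T_\alpha|z|\qquad(k\ne k_0).
$$
It can be met if $(Y_{k_0}-Y_k)\cdot u_{j,\sigma}>48s_j$ for all
$k\ne k_0$. Now
$$
(Y^{j-1}_{k_0}-Y^{j-1}_k)\cdot u_{j,\sigma}\ge100s_j .
$$
Indeed, for $k\in\sigma$ the left side is $100s_j$ times the length of the
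side, and for $k\notin\sigma$ it is at least $1-300s_j$. By
\eqref{eqn:tail}, replacing $Y^{j-1}$ by $Y$ changes it by at most $32s_j$.
So the lemma applies, and the layer of the barycenter is
$\frac1q\sum_k\delta_{a\lambda_1Y_k(y)}$.

\emph{Step 3: separation.} Suppose that the digits of the fractional parts
of $ny$ and $ny'$ first differ in position $j$. The normals
$\vec n_{j,\sigma}$ are then the same for $y$ and $y'$. By
\eqref{eqn:normal},
$$
\Big|Y_k(y)-Y_k(y')-\sum_{\sigma\ni k}\vartheta_\sigma\vec n_{j,\sigma}\Big|
\le Cs_j^2,\qquad
\vartheta_\sigma=\sum_{i\ge j}s_i
\big(1_{k_{i,\sigma}(y)=k}-1_{k_{i,\sigma}(y')=k}\big).
$$
By \eqref{eqn:code} and \eqref{eqn:tail}, some $\sigma\ni k$ has
$|\vartheta_\sigma|\ge s_j-\sum_{i>j}s_i\ge s_j/(j+1)$. The sum over
$\sigma$ involves one unit vector, or two which make an angle close to
$2\pi/3$, so its norm is at least $s_j/(2(j+1))$. Since
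$(j+1)s_j\le2c_0$, we conclude that
$$
a\lambda_1|Y_k(y)-Y_k(y')|\ge r_j .
$$
Also, $|Y_k(y)-Y_{k'}(y')|\ge1$ for all $y,y'$ when $k\ne k'$, and the
$r_j$ decrease. So a set of diameter less than $r_j$ meets at most one of
the graphs of the $a\lambda_1Y_k$, and only at depths which share their
first $j$ digits. Such depths form a $1/n$-periodic set of density
$b^{-j}$. This gives \eqref{eqn:spread}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curvature}\,(ii)]
Apply the proposition with $q=2$, $\eta=1/8$, equal weights, and
$$
s_j=\frac{H}{n\,j\,2^j}\quad(1\le j\le m-1),\qquad H=m^{-2}\sqrt M .
$$
Take $n\ge\max\{8,H^2,H/c_0\}$. We have $s_{i-1}\le2^{1-i}H/n$ and
$\tau_i^{-1}=32ni^22^i$, so \eqref{eqn:norm} gives
$$
s_j\|\tilde u_{j,\sigma}\|_1\le C(1+H^2/n)\le C,\qquad
s_j\|\tilde u_{j,\sigma}\|_2\le C(1+H^2j^3)\le CM .
$$
If $a$ is a small absolute constant, all strands are therefore
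$1$-Lipschitz and satisfy $|g''|\le M$.

By \eqref{eqn:spread} with $j=m-1$, Lemma~\ref{lem:dashes} applies with
$\theta=2^{-m}$, $\ell=1/n$ and $r=r_{m-1}$. Here $\ell/r\le C2^mm^3/H$. If
$\mu(\Gamma)\ge1/2$, then
$$
\frac14\le\rho(\Gamma)
\le\Big(2^{-m}+\frac{Cm^3}H\Big)\Hone(\Gamma)+\frac18 ,
$$
and the bound follows.
\end{proof}

\section{Dimension of layerwise barycenters}\label{sec:dimension}

We now allow countably many samples. Write
$D_hf(y)=f(y+h)-2f(y)+f(y-h)$. For $1\le\beta\le2$ and $M\ge1$, consider
the following condition on a strand $g$:
\begin{equation}\label{eqn:regularity}
\int_h^{1-h}|D_hg(y)|\,dy\le Mh^\beta\qquad(0<h\le1/2).
\end{equation}
Every strand satisfies it with $\beta=1$ and $M=2$. It also holds if $g'$
is $(\beta-1)$-H\"older with constant $M$, and, for $\beta=2$, if $g$ has
total curvature at most $M$.

\begin{theorem}\label{thm:dimension}
Let $1\le\beta\le2$, and let $\lambda_1,\lambda_2,\dots$ be positive
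weights of sum one.
\begin{enumerate}
\item[(i)] Assume that $\lambda_\alpha=O(\alpha^{-p})$ for every $p$. Let
$d$ be arbitrary, and let the $\mu_\alpha$ be pipe roots with $N$ strands
satisfying \eqref{eqn:regularity}, where $N$ and $M$ do not depend on
$\alpha$. Then every layerwise barycenter is concentrated on a Borel set of
Hausdorff dimension at most $2/\beta$.
\item[(ii)] Assume that $\log\lambda_\alpha=o(\alpha)$. Let $d=2$ and
$0<\epsilon<1$. There are pipe roots $\mu_\alpha$, each with at most three
strands, all smooth with $\|g\|_\beta\le\epsilon$, such that every
layerwise barycenter gives mass at most $\epsilon$ to every Borel set of
Hausdorff dimension less than $2/\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both assumptions hold for weights proportional to $e^{-\sqrt\alpha}$, so
the exponent $2/\beta$ is sharp. In particular, \cite[Theorem 3.6]{KPS}
does not extend to countable families, even with these weights and with
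strands bounded in $C^{1,\beta-1}$ for some $\beta<2$. The extra dimension
cannot be seen in the individual layers: outside a set of depths of measure
$\epsilon$, those in our example have exactly three atoms.
\end{remark}

Part (i) follows from a covering estimate, which applies to finite families
as well.

\begin{proposition}\label{prop:cover}
Let $\mu$ be a layerwise barycenter of a finite or countable family of at
least $m$ pipe roots, with $N$ strands satisfying \eqref{eqn:regularity}.
For each integer $n\ge2$ there is a set $E$ of at most $n(mN^2)^d$ points
with
$$
\int\dist(z,E)^2\,d\mu(z)\le48Mn^{-\beta}+15\epsilon_m,\qquad
\epsilon_m:=\sum_{\alpha>m}\lambda_\alpha .
$$
\end{proposition}

\begin{proof}
Let $0<h\le1/2$. Since $V(y)=Q_{\gamma_y}(y)$, for $h\le y\le1-h$ we have
$$
\Delta(y,y+h)+\Delta(y,y-h)=D_hV(y)-(D_hQ_{\gamma_y})(y).
$$
The integral of $D_hV$ over $[h,1-h]$ telescopes, and is at most $4h^2$
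because $V$ is $2$-Lipschitz. Moreover,
$D_h|G_\bi|^2\ge2G_\bi\cdot D_hG_\bi$, so for every $\gamma\in\Pi$,
$$
-D_hQ_\gamma\le2\sum_{\alpha,i}\lambda_\alpha p^\alpha_i|D_hg^\alpha_i| .
$$
Using \eqref{eqn:regularity}, and \eqref{eqn:lip} within distance $h$ of
the endpoints, we obtain
$$
\int_0^{1-h}\Delta(y,y+h)\,dy+\int_h^1\Delta(y,y-h)\,dy
\le12h^2+2Mh^\beta\le14Mh^\beta .
$$
Divide $[0,1]$ into $n$ equal intervals $I$. Integration over $0<h<1/n$
gives $\sum_I\iint_{I\times I}\Delta\le14Mn^{-1-\beta}$. We can thus choose
$t_I\in I$ with
\begin{equation}\label{eqn:average}
\sum_I\int_I\Delta(y,t_I)\,dy\le14Mn^{-\beta}.
\end{equation}

Let $\hat G_\bi=\sum_{\alpha\le m}\lambda_\alpha g^\alpha_{i_\alpha}$. Then
$|G_\bi-\hat G_\bi|\le\epsilon_m$, and replacing $G$ by $\hat G$ changes
$Q_\gamma$ and $V$ by at most $2\epsilon_m$. Apply Lemma~\ref{lem:cells} to
the first $m$ roots at depth $t_I$. The resulting function $e_I$ satisfies
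$\int e_I\,d\gamma_y\le\Delta(y,t_I)+4\epsilon_m$. Let $E$ consist of the
points $(\hat G_{\bi^*}(t_I),t_I)$, for all $I$ and $\bi$. For $y\in I$,
\eqref{eqn:cells} with $A=\{1,\dots,m\}$ yields
$$
\dist\big((G_\bi(y),y),E\big)^2
\le\Big(\frac{\sqrt2}n+\epsilon_m+\sqrt{e_I(\bi)}\Big)^2
\le\frac6{n^2}+3\epsilon_m+3e_I(\bi).
$$
Integrate against $d\gamma_y\,dy$ and use \eqref{eqn:average}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
(i) Fix $\delta>0$. Apply Proposition~\ref{prop:cover} with $n=2^j$ and
$m=\lceil2^{\delta j}\rceil$, so that $\epsilon_m=O(2^{-2j})$. We obtain
sets $E_j$ of $O(2^{(1+d\delta)j})$ points. By Markov's inequality,
$$
\mu\{z:\dist(z,E_j)>j2^{-\beta j/2}\}=O(j^{-2}).
$$
By the Borel--Cantelli lemma, $\mu$ is concentrated on the set of points
which lie within $j2^{-\beta j/2}$ of $E_j$ for all large $j$. This Borel
set has Hausdorff dimension at most $2(1+d\delta)/\beta$. Intersect these
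sets along a sequence $\delta\to0$.

(ii) Apply Proposition~\ref{prop:cascade} with $q=3$, $n=1$,
$\eta=\epsilon/2$ and
$$
s_j=c_0\,\omega_j\,j^{-4}2^{-\beta j},\qquad
\omega_j=\min_{\alpha\le3j+1}\lambda_\alpha .
$$
This sequence satisfies \eqref{eqn:scales}. We have
$s_{i-1}\le C2^{-\beta i}$ and $\tau_i^{-\beta}\le C_\epsilon i^44^{\beta i}$,
so \eqref{eqn:norm} gives
$$
s_j\|\tilde u_{j,\sigma}\|_\beta\le C_\epsilon s_jj^42^{\beta j}
\le C_\epsilon\omega_j .
$$
The forks of level $j$ have indices $\alpha\le3j+1$, and hence
$\lambda_\alpha\ge\omega_j$. All strands therefore satisfy
$\|g\|_\beta\le C_\epsilon a$. We choose $a\le1$ so that this is at most
$\epsilon$.

By \eqref{eqn:spread}, $\rho(U)\le4^{-j}$ whenever $\diam U<r_j$. The
assumption on the weights gives $\log\omega_j=o(j)$, so
$r_j=2^{-\beta j+o(j)}$. Let $0<s<2/\beta$. If $r_{j+1}\le\diam U<r_j$ and
$j$ is large, then
$$
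\rho(U)\le4^{-j}\le r_{j+1}^s\le(\diam U)^s .
$$
Consequently $\rho$ vanishes on sets of zero $s$-dimensional Hausdorff
measure. Since $\mu-\rho$ has mass at most $2\eta=\epsilon$, the result
follows.
\end{proof}

\begin{remark}
The same exponent appears for finitely many samples with equal weights. In
the last proof, take $\epsilon=1/4$ and stop after $J$ levels, so that
$m=3J+1$ and $\omega_j=1/m$. Then $r=r_J$ satisfies
$cm^{-7}2^{-\beta J}\le r\le2^{-\beta J}$. Covering half of the mass of a
barycenter requires at least
$$
4^{J-1}\ge c'm^{-14}\,r^{-2/\beta}
$$
sets of diameter less than $r$, where $c,c'>0$ are absolute. For $\beta=1$,
a barycenter of only $O(\log(1/r))$ roots can thus look two dimensional at
resolution $r$, although it is a weak skeletal root measure.
\end{remark}

\begin{thebibliography}{10}

\bibitem{AC}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the Wasserstein space.
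\newblock {\em SIAM J. Math. Anal.}, 43:904--924, 2011.

\bibitem{AB}
J.~M. Altschuler and E.~Boix-Adser\`a.
\newblock Wasserstein barycenters can be computed in polynomial time in
fixed dimension.
\newblock {\em J. Mach. Learn. Res.}, 22, 2021. arXiv:2006.08012.

\bibitem{ABM}
E.~Anderes, S.~Borgwardt, and J.~Miller.
\newblock Discrete Wasserstein barycenters: optimal transport for discrete
data.
\newblock {\em Math. Methods Oper. Res.}, 84:389--409, 2016.

\bibitem{CDM}
G.~Carlier, A.~Delalande, and Q.~M\'erigot.
\newblock Quantitative stability of barycenters in the Wasserstein space.
\newblock {\em Probab. Theory Related Fields}, 188, 2024. arXiv:2209.10217.

\bibitem{Falconer}
K.~J. Falconer.
\newblock {\em The Geometry of Fractal Sets}.
\newblock Cambridge University Press, 1985.

\bibitem{Jones}
P.~W. Jones.
\newblock Rectifiable sets and the traveling salesman problem.
\newblock {\em Invent. Math.}, 102:1--15, 1990.

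\bibitem{Kechris}
A.~S. Kechris.
\newblock {\em Classical Descriptive Set Theory}.
\newblock Springer, 1995.

\bibitem{KPS}
Y.-H. Kim, B.~Pass, and D.~J. Schneider.
\newblock Optimal transport and barycenters for dendritic measures.
\newblock arXiv:1910.08132, 2019.

\bibitem{KT}
J.~Kitagawa and A.~Takatsu.
\newblock Barycenters in disintegrated optimal transport.
\newblock arXiv:2601.14928, 2026.

\bibitem{Pipe}
K.~Shinozaki, K.~Yoda, K.~Hozumi, and T.~Kira.
\newblock A quantitative analysis of plant form: the pipe model theory. I.
Basic analyses.
\newblock {\em Japanese J. Ecology}, 14:97--105, 1964.

\end{thebibliography}

\end{document}
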